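\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
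\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{Polynomial-Time Agnostic Conditional Classification\\
With Dense Linear Classifiers And General Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic conditional classification, in which a learner chooses both a
classifier and a subset of the data, and pays only for errors on that subset. For
Gaussian features, the known polynomial-time algorithm needs the classifier to have
$O(1)$ nonzero weights and the subset to be a homogeneous halfspace, and it reaches
error $\tilde O(\sqrt{\opt})$. We remove both restrictions and bring the exponent of
$\opt$ arbitrarily close to one. Suppose that an arbitrary linear classifier has
conditional error at most $\eps$ on an arbitrary halfspace of probability at least $p$.
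For every $\gamma\in(0,1/2]$, we find a linear classifier and a halfspace of probability
exactly $p$ with conditional error $(2/p)^{O(1)}\eps^{1-\gamma}$, in time
$d^{O(\log(2/p))}(1/\eps)^{O(\log(1/\gamma))}$. This is polynomial for all fixed $p$ and
$\gamma$, even when the halfspace selects a small minority. For fixed $p$ it also gives a
constant-factor approximation in time $\mathrm{poly}(d)(1/\eps)^{O(\log\log(1/\eps))}$.
The exponent of $d$ matches a known statistical query lower bound. The algorithm runs
short random walks guided by a fitted score function, and restarts them from the large
Fourier coefficients of the labels.
\end{abstract}

\section{Introduction}

A linear rule may describe part of a population very well and say nothing about the
rest. Conditional classification asks for such a rule together with a \textbf{selector}
that describes where it applies. We consider the case in which the classifier and the
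selector are both \textbf{arbitrary halfspaces}. The features are standard normal, and
nothing is assumed about the labels.

\subsection{Background and Motivation}

The option of declining to predict goes back to Chow~\cite{chow}, and the trade-off
between error and coverage was analyzed by El-Yaniv and Wiener~\cite{ew}. Huang and
Juba~\cite{hj} gave the first polynomial-time algorithm whose classifier-selector pair
provably competes with the best pair under adversarial labels. They work with the
following problem.

\begin{problem}[Agnostic Conditional Classification With Halfspaces]\label{prob:main}
Let $\D$ be a distribution on $\RR^d\times\{0,1\}$ with standard normal $\bx$-marginal,
$\C$ a class of classifiers, and $p\in(0,1)$. Let $\opt$ be the infimum of
$\Pr\{c(\bx)\ne y\mid \bx\in h\}$ over $c\in\C$ and halfspaces $h$ whose \emph{coverage}
$\Pr\{\bx\in h\}$ is at least $p$. Given samples from $\D$, find such a pair $(c,h)$ with
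conditional error close to $\opt$.
\end{problem}

The formulation in~\cite{hj} also allows an upper bound on the coverage. Our selectors
have coverage exactly $p$, so they meet any such bound.

The algorithm of~\cite{hj} reaches error $\tilde O(\sqrt{\opt})$ under two restrictions.
The selector must be homogeneous, so it always keeps half of the data. The class $\C$ must
be small or consist of $s$-sparse linear classifiers, and the running time has $s$ in the
exponent. Huang and Juba identify selectors that keep a minority as the main open
direction, and they ask whether the square root can be improved. Sparsity is just as
serious a restriction, since it excludes the most natural instance of
Problem~\ref{prob:main}: data that are linearly separable on one side of an unknown
hyperplane.

\subsection{Challenges Of Dense Classifiers And Minority Selectors}

Earlier work first builds a list of classifiers by \textbf{robust list
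learning}~\cite{csv,juba,hj}. Such a list must approximate every classifier that labels a
constant fraction of the data correctly. For dense classifiers no short list of this kind
exists. If the labels are fair coins, every halfspace is correct on a random half of the
data, so the list must contain $2^{\Omega(d)}$ classifiers. We must therefore use the fact
that the correctly labelled points form a halfspace, before we know that halfspace.

Minority selectors raise a separate difficulty. The analysis in~\cite{hj} shows that the
gradient of a convex surrogate points towards the optimal selector. For small $p$, the
labels outside the selector can cancel all moments up to degree
$\Omega(\log(1/p))$~\cite{drz}, including that gradient. Higher moments only allow one to
\emph{guess} an improving direction. Even with the sharp guessing procedure that we
develop, halving the distance to the optimum succeeds with probability
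$\mathrm{poly}(\eps)$, and about $\log(1/\eps)$ halvings are needed. A wrong guess cannot
be recognized from the loss. A direct search therefore takes quasi-polynomial time.

\subsection{Our Contribution}

We give the first polynomial-time approximation algorithm for Problem~\ref{prob:main} with
\textbf{all linear classifiers} and \textbf{any constant coverage}
(Theorem~\ref{thm:main}). It is proper: both outputs are halfspaces.
Table~\ref{tab:results} compares the guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Classifiers & Selectors & Error & Time\\
\midrule
\cite{hj} & $O(1)$-sparse & homogeneous & $\tilde O(\eps^{1/2})$ & $\mathrm{poly}(d,1/\eps)$\\
\cite{drz} & a single one & general & $\eps$, if $\opt=0$ &
  $\mathrm{poly}(d)\,2^{\mathrm{polylog}(1/\eps)}$\\
Theorem~\ref{thm:main} & all linear & general & $O(\eps^{1-\gamma})$ &
  $\mathrm{poly}(d)\,(1/\eps)^{O(\log(1/\gamma))}$\\
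Theorem~\ref{thm:main} & all linear & general & $O(\eps)$ &
  $\mathrm{poly}(d)\,(1/\eps)^{O(\log\log(1/\eps))}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for Gaussian features, constant coverage, and $\opt\le\eps$.}
\label{tab:results}
\end{table}

Two ideas drive the result. The first is a convex program that fits a score function to
the errors of the current hypothesis. A random value of this function is an improving
direction, and the cost of guessing it is proportional to the progress made. The second
is a way to keep progress without verifying it. If a hypothesis is close to the optimum and
still has large error, the labels have a sharp edge along its boundary. Such an edge forces
a large Fourier coefficient at a high frequency, and that frequency records the normal
direction. There are only $\mathrm{poly}(1/\eps)$ well-separated large coefficients. We
store all that we encounter and restart the search from them, so the costs of successive
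halvings add instead of multiplying.

\begin{remark}
Take $\C=\{1\}$ and $\opt=0$. A halfspace of coverage $p$ with small conditional error is
then a reliable hypothesis in the sense of Diakonikolas, Ren and Zarifis~\cite{drz},
relative to an optimal halfspace of probability $p$. They show that statistical query
algorithms for that task need complexity $d^{\Omega(\log(1/p))}$. This is evidence that our
exponent of $d$ is optimal up to a constant. Error $\opt+\eps$ in polynomial time is ruled
out under cryptographic assumptions~\cite{hj,hjhard}.
\end{remark}

\textbf{Organization.} Section~\ref{sec:prelim} fixes notation and parameters.
Section~\ref{sec:main} presents the algorithms and the statements behind their analysis.
Section~\ref{sec:limits} discusses what remains open. The proofs are in
Appendices~\ref{app:direction}--\ref{app:dense}.

\subsection{Related Works}

\textbf{Conditional Learning.} We keep the two-stage plan of~\cite{hj}: build a list of
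classifiers, then find a selector for each. We also use their relabelling of examples by
errors, and their observation that the errors of a poor selector lie mostly outside the
optimal one. Their later work~\cite{hjpers} reaches error $O(\opt^{1/4})$ for a wider family
of marginals, again with sparse classifiers and homogeneous selectors.

\textbf{Learning Halfspaces And Functions Of Halfspaces.} For the ordinary classification
loss, error $O(\opt)+\eps$ is attainable for one halfspace~\cite{abl,zheng}. Functions of
several halfspaces can be learned improperly with multiplicative guarantees by partitioning
the space~\cite{dkm,dikm}, and properly to error $\opt+\eps$ in time exponential in
$\mathrm{poly}(1/\eps)$~\cite{tv}. The benchmark in these works is the error on the whole
space, which in Problem~\ref{prob:main} can be constant even when $\opt=0$. Random walks
along guessed directions were used in~\cite{massart,drz}, with running time
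quasi-polynomial in $1/\eps$. Our walk descends from theirs.

\textbf{Learning To Abstain.} Cortes, DeSalvo and Mohri~\cite{cdm} train a predictor and a
rejector through convex surrogates. For the related problem of deferring to an expert,
finding a good pair of halfspaces is NP-hard without distributional
assumptions~\cite{defer}.

\textbf{Scores And Fourier Coefficients.} Stein's identity, relative entropy and score
functions are established tools for finding non-Gaussian
directions~\cite{ngca,sngca,gs,bbm}. Bounding a search by Parseval's identity is the idea
of~\cite{gl,km}. Liu~\cite{liu} recovers ridge directions from Gaussian-weighted Fourier
mass. Those three Fourier algorithms use queries. We have only random examples, so we can
evaluate a coefficient but must rely on the walk to locate it.

\section{Preliminaries}\label{sec:prelim}

We write $\nm{\cdot}$ for the Euclidean norm, $\bar\ba=\ba/\nm{\ba}$ (with
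$\bar{\mathbf 0}=\be_1$), and $\bg_{\bw^\perp}$ for the projection of $\bg$ orthogonal to
$\bw$. For a random vector $X$, let $\nm{X}_n=(\E\nm{X}^n)^{1/n}$. Running times count
operations on real numbers and bound the number of examples.

Selectors are sets $h_s(\bw)=\{\bx:\ip{\bw}{\bx}\ge s\}$. Linear classifiers are functions
$c_{\ba,b}(\bx)=\one\{\ip{\ba}{\bx}\ge b\}$, with $b=\pm\infty$ allowed. Let $t$ be the
threshold for which $h_t(\bw)$ has coverage $p$ for unit $\bw$. We work with the joint error
\[
\err(c,S)=\Pr\{\bx\in S,\ c(\bx)\ne y\}.
\]
A halfspace of coverage at least $p$ contains some $h_t(\bv)$ with $\bv$ a unit vector. If
$c$ has conditional error at most $\eps$ on the former, then $\err(c,h_t(\bv))\le\eps$.
Conversely, the conditional error on $h_t(\bw)$ is the joint error divided by $p$.

\textbf{Parameters.} Let $\rho=\max(t,6)$, and let $k$ be the least multiple of $8$ that is
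at least $C\rho^2$, for a sufficiently large absolute constant $C$. Thus
$k=O(\log(2/p))$. Put
\[
K=4^k=(2/p)^{O(1)},\qquad L=\ln(1/\eps),\qquad \Lambda=\sqrt{2L},\qquad
\Gamma=\eps^{-\gamma},\qquad R=10^6/\gamma^2 .
\]
We assume $\eps\le1/K$, since otherwise our guarantees hold trivially. In particular
$L\ge k$, and $\eps$ is below any absolute constant that we need. We also assume
$\gamma\ge1/L$, since raising $\gamma$ to $1/L$ loses at most a factor $e$ in
$\eps^{1-\gamma}$. Hence $R\le10^6L^2$. We denote a band around a decision boundary by
\[
B(\ba,b,\eta)=\{\bx:|\ip{\ba}{\bx}-b|\le\Lambda\eta\}.
\]

\begin{fact}\label{fact:basic}
Let $\bx$ be standard normal.
\begin{enumerate}
\item[(a)] $\Pr\{|\ip{\be}{\bx}|>\Lambda\nm{\be}\}\le\eps$ for every vector $\be$.
\item[(b)] If $\nm{\be}\le4\Lambda/R$, then $\Pr\{\bx\in S+\be\}\le\Gamma\Pr\{\bx\in S\}+\eps$
for every measurable $S$.
\item[(c)] $\nm{\bar\be-\bar\be'}\le2\nm{\be-\be'}/\nm{\be'}$ for nonzero $\be,\be'$.
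\item[(d)] Unit vectors $\bv,\bw$ at angle $\alpha\le\pi/2$ satisfy
$\sin\alpha\ge\nm{\bv-\bw}/\sqrt2$.
\end{enumerate}
\end{fact}

For (b), the ratio of the Gaussian densities at $\bx$ and $\bx-\be$ is
$\exp(\nm{\be}^2/2-\ip{\be}{\bx})$, which is at most $\Gamma$ outside the event in (a). The
other parts are standard.

\textbf{Frequencies.} For $\xi\in\RR^d$, let
$F(\xi)=\max_{j\in\{0,1\}}\bigl|\E[\one\{y=j\}e^{i\ip{\xi}{\bx}}]\bigr|$. This function is
even and $1$-Lipschitz, and it does not change if the labels are flipped. We call $\xi$
\textbf{heavy} if $F(\xi)\ge\eps^5$.

\section{Conditional Classification With General Halfspaces}\label{sec:main}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\D$ be a distribution on $\RR^d\times\{0,1\}$ with standard normal $\bx$-marginal,
$p\in(0,1)$, and $\eps,\gamma,\delta\in(0,1/2]$. Suppose that some linear classifier has
conditional error at most $\eps$ on some halfspace of coverage at least $p$. There is an
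algorithm that runs in time
\[
d^{O(\log(2/p))}\,(1/\eps)^{O(\log(1/\gamma))}\,\mathrm{polylog}(2/\delta)
\]
and returns a linear classifier $c$ and a halfspace $h$ of coverage exactly $p$ such that,
with probability at least $1-\delta$,
\[
\Pr\{c(\bx)\ne y\mid\bx\in h\}\le(2/p)^{O(1)}\,\eps^{1-\gamma}.
\]
All implied constants are absolute.
\end{theorem}

The choice $\gamma=1/\ln(1/\eps)$ gives the last row of Table~\ref{tab:results}. If $\opt$
is unknown, we can run the algorithm for $\eps,2\eps,4\eps,\dots$ and compare the outputs on
fresh examples. This gives error $(2/p)^{O(1)}\max(\opt,\eps)^{1-\gamma}$.

\subsection{Algorithm Overview}

Both stages use the same search. Its \textbf{state} is a tuple $(\bw,\theta,\ba,\phi)$. The
unit vector $\bw$ estimates the normal of the selector, and $\ba$ estimates the normal of the
classifier. The radii $\theta$ and $\phi$ are claimed bounds on the errors of these
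estimates. Each state has a family of \textbf{test events}, which depends on the mode.

\begin{itemize}
\item In \textbf{finite mode} a classifier $c$ is given, and each label $y$ is replaced by
$\one\{c(\bx)\ne y\}$. The only test event is $\{\bx\in h_t(\bw),\,y=1\}$. The pair
$(\ba,\phi)$ plays no role.
\item In \textbf{dense mode} a threshold $b$ for the classifier is guessed. The twenty test
events are
\[
E_j(s,b')=\{\bx\in h_s(\bw),\ y=j,\ c_{\ba,b'}(\bx)\ne j\},
\]
for $j\in\{0,1\}$, $s\in\{t,\,t+\Lambda\theta\}$ and
$b'\in\{b,\ b\pm3\rho\phi,\ b\pm\Lambda\phi\}$.
\end{itemize}

\begin{algorithm}[ht]
\caption{One Short Walk}\label{alg:walk}
\DontPrintSemicolon
\SetKwProg{myproc}{procedure}{}{}
\myproc{\textsc{Walk}$(\bw,\theta,\ba,\phi,b)$}{
\For{$\lceil20J\ln R\rceil$ steps}{
  $\bg\leftarrow\textsc{Direction}(E)$ for a uniformly random test event $E$\;
  draw an integer $r\ge1$ with probability $2^{-r}$, and put
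  $\kappa\leftarrow\min(\sqrt{r/J},1/3)$\;
  perform one of the following four updates, chosen uniformly at random:\;
  \quad $\theta\leftarrow\theta/2$\;
  \quad $\phi\leftarrow\phi/2$\;
  \quad $\bw\leftarrow\overline{\bw+\kappa\theta\,\bg_{\bw^\perp}}$ and
        $\theta\leftarrow\theta\sqrt{1-\kappa^2}$\;
  \quad $\ba\leftarrow\ba+\kappa\phi\,\bg$ and $\phi\leftarrow\phi\sqrt{1-\kappa^2}$\;
}
\Return all states visited, including the first
}
\end{algorithm}

The procedure \textsc{Direction} and the number $J=\Theta(L)$ in Algorithm~\ref{alg:walk}
come from Proposition~\ref{prop:direction}. A walk is only meant to shrink the radii by a
factor $\mathrm{poly}(1/\gamma)$.

Algorithm~\ref{alg:search} links the walks through a \textbf{pool} $P$ of frequencies. The
\textbf{anchors} are $\pm\be_1$ and $\pm\bar\xi$ for $\xi\in P$. To \textbf{scan} a state, we
go through all $\xi=\alpha\bw+\omega\bar\ba$ with
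$\alpha,\omega\in\eps^6\mathbb Z\cap[-\eps^{-3},\eps^{-3}]$ and estimate $F(\xi)$ to within
$\eps^6$ from fresh examples. We add $\xi$ to $P$ if the estimate is at least $2\eps^6$ and
$\xi$ is more than $4\Lambda$ away from every member of $P$. Starting radii and thresholds
come from the grids
\[
\mathcal R=\{\sqrt2\cdot2^{-j}:j=0,\dots,\lceil2L\rceil\},\qquad
\mathcal T=\eps\mathbb Z\cap[-\Lambda-1,\Lambda+1].
\]

\begin{algorithm}[ht]
\caption{Search With Restarts}\label{alg:search}
\DontPrintSemicolon
\SetKwProg{myproc}{procedure}{}{}
\myproc{\textsc{Search}$(\D,\mathrm{mode},p,\eps,\gamma,\delta)$}{
$P\leftarrow\varnothing$, \ $\mathcal V\leftarrow\varnothing$, \
$N\leftarrow\lceil\eps^{-14}R^{140J}\ln(6L/\delta)\rceil$\;
\For{$\lceil2L\rceil$ rounds}{
  run \textsc{Walk} $N$ times, each with an independent uniform choice of an anchor $\ba$,
  $\bw\in\{\pm\ba\}$, $\theta,\phi\in\mathcal R$ and $b\in\mathcal T$\;
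  scan every visited state and add its $\pm\bw,\pm\bar\ba$ to $\mathcal V$; stop early if
  $|P|>4\eps^{-12}$\;
}
\Return $\mathcal V$ together with all anchors
}
\end{algorithm}

\subsection{Conditional Classification For Finite Classes}

For a finite class, we run \textsc{Search} in finite mode for each $c\in\C$. Among the
resulting pairs $(c,h_t(\bw))$, we return the one with the least empirical error.

\begin{theorem}\label{thm:finite}
Let $\C$ be a finite class of efficiently computable classifiers. Suppose that
$\err(c,h_t(\bv))\le\eps$ for some $c\in\C$ and unit vector $\bv$. With probability at least
$1-\delta$, the returned pair has joint error at most $(2/p)^{O(1)}\eps^{1-\gamma}$. The
running time is $\tilde O(|\C|)$ times the bound in Theorem~\ref{thm:main}.
\end{theorem}

The first ingredient applies to a likely event that avoids a region defined by two unknown
directions. It produces a vector correlated with one of them.

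\begin{proposition}[Guessing A Direction]\label{prop:direction}
There are a number $J=\Theta(L)$ and a randomized procedure \textsc{Direction}$(E)$ with the
following properties. It runs in time $d^{O(k)}\eps^{-O(1)}$ and outputs a symmetrically
distributed vector $\bg$ with $\nm{\bg}\le1$. Let $\bz_1,\bz_2$ be unit vectors, possibly
equal, with $\ip{\bz_1}{\bz_2}\ge0$, and let $Q$ be one of
\[
Q^+=\{\bx:\ip{\bz_1}{\bx}\ge\rho,\ \ip{\bz_2}{\bx}\ge6\rho\},\qquad
Q^-=\{\bx:\ip{\bz_1}{\bx}\ge\rho,\ \ip{\bz_2}{\bx}\le3\rho\}.
\]
If $\Pr\{E\}\ge K\eps$ and $\Pr\{E,\ \bx\in Q\}\le2\eps$, then there are $j\in\{1,2\}$ and an
integer $1\le r\le J/9$ with
\[
\Pr\bigl\{\ip{\bg}{\bz_j}\ge3\sqrt{r/J}\bigr\}\ge e^{-r}/2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:direction}. The law of $\bx$ given $E$ has density at most
$1/\eps$ relative to the Gaussian. After slight smoothing, its relative score (the gradient of
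the logarithm of this density) has length $O(\sqrt L)$ in any dimension. We do not compute the
score. We find \emph{some} equally short vector field that satisfies the same Stein identities
up to degree $k$. Those identities force the field to be large along $\bz_1$ or $\bz_2$. It may
be large only rarely, but then it is larger, and the parameter $r$ expresses this trade-off.

To analyze the walk, fix a \textbf{target}. In finite mode this is a unit $\bv$ with
$\Pr\{\bx\in h_t(\bv),y=1\}\le\eps$. In dense mode it is a pair of unit vectors $\bu,\bv$ with
$\err(c_{\bu,b},h_t(\bv))\le\eps$, where $b$ is the threshold used by the walk.

\begin{definition}
A state is \emph{valid} if $\nm{\bw-\bv}\le\theta\le\sqrt2$ and, in dense mode,
$\nm{\ba-\bu}\le\phi$. A valid state is \emph{$\theta$-improvable} if the following holds for
some integer $r\ge1$: with probability at least $e^{-7r}$, the next state is valid, $\phi$ is
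unchanged, and $\theta$ is multiplied by a factor in $[1/2,e^{-r/(2J)}]$. We define
\emph{$\phi$-improvable} by exchanging the radii. Given \emph{goals} $\theta_1,\phi_1$, a valid
state is \emph{terminal} unless it is $\theta$-improvable with $\theta>\theta_1$ or
$\phi$-improvable with $\phi>\phi_1$.
\end{definition}

These notions appear only in the analysis. The next two statements, proved in
Appendix~\ref{app:walk}, bound the chance of reaching a terminal state and describe the states
that cannot be improved.

\begin{proposition}\label{prop:walk}
Consider a valid starting state with
$\Pi:=\ln^+(2\theta/\theta_1)+\ln^+(2\phi/\phi_1)\le10\ln R$, where $\ln^+=\max(\ln,0)$. Then
\textsc{Walk} visits a terminal state with probability at least $R^{-140J}$.
\end{proposition}

\begin{lemma}\label{lem:stuck}
In finite mode, a valid state that is not $\theta$-improvable has
$\Pr\{\bx\in h_t(\bw),y=1\}\le K\eps$. In dense mode, every valid state satisfies the following.
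\begin{enumerate}
\item[(a)] If it is neither $\theta$- nor $\phi$-improvable, then
$\err(c_{\ba,b'},h_t(\bw))\le2K\eps$ for some $b'$.
\item[(b)] If it is not $\theta$-improvable, then
$\err\bigl(c_{\ba,b},h_t(\bw)\setminus B(\ba,b,\phi)\bigr)\le2K\eps$.
\item[(c)] If it is not $\phi$-improvable, then
$\err(c_{\ba,b},h_{t+\Lambda\theta}(\bw))\le2K\eps$.
\end{enumerate}
\end{lemma}

Now suppose that $\bw$ has come within distance $\eta$ of $\bv$ and still has large error. By
Fact~\ref{fact:basic}(a), raising its threshold by $\Lambda\eta$ removes almost all of that
error. The second ingredient shows that such a rapid drop requires a high frequency.

\begin{proposition}[Sharp Edges Have High Frequencies]\label{prop:edge}
Let $\mu\le\N(0,1)$ be a nonnegative measure on $\RR$, with tail $G(s)=\mu([s,\infty))$ and
transform $\hat\mu(\omega)=\int e^{i\omega s}\,d\mu(s)$. Let $\eps'\ge\eps$ and $0<\eta\le1$,
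and suppose that $G(s+\Lambda\eta)\le\eps'$. Then either $G(s)\le2\Gamma\eps'$, or
$|\hat\mu(\omega)|\ge\eps^2$ for some $\omega\in[3000\Lambda/(R\eta),\ \eps^{-3}]$.
\end{proposition}

\begin{lemma}\label{lem:pool}
Suppose that all estimates of $F$ are accurate. Then $|P|\le4\eps^{-12}$ at all times. After a
state is scanned, every heavy $\alpha\bw+\omega\bar\ba$ with $|\alpha|,|\omega|\le\eps^{-3}$ is
within $5\Lambda$ of a member of $P$.
\end{lemma}

Both are proved in Appendix~\ref{app:fourier}. A frequency of length $3000\Lambda/(R\eta)$,
known to within $5\Lambda$, determines its direction to within $R\eta/300$. So a walk gains a
factor $R$ in accuracy, and storing the result in the pool loses only a factor $R/300$. Each
round therefore finds a good selector or halves the distance from $\bv$ to the nearest anchor.
Appendix~\ref{app:finite} turns this into a proof of Theorem~\ref{thm:finite}.

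\subsection{Generalization To Dense Linear Classifiers}

In dense mode, \textsc{Search} takes the place of robust list learning. The list consists of the
classifiers $c_{\ba,b}$ with $\ba$ in its output and $b\in\mathcal T$. It need not approximate
the optimal classifier. It only has to contain one that is good on \emph{some} selector.

\begin{theorem}\label{thm:list}
Suppose that $\err(c,h_t(\bv))\le\eps$ for some linear classifier $c$ and unit vector $\bv$.
Within the time bound of Theorem~\ref{thm:main}, one can compute a list of
$(1/\eps)^{O(\log(1/\gamma))}\log(2/\delta)$ linear classifiers with the following property.
With probability at least $1-\delta$, some $c'$ in the list and some unit $\bw$ satisfy
$\err(c',h_t(\bw))\le(2/p)^{O(1)}\eps^{1-\gamma}$.
\end{theorem}

The size of the list does not depend on $d$. To prove the theorem, we track the anchor nearest
to the normal $\bu$ of the classifier. The new difficulty is that the edge of the classifier is
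visible only inside the selector, where it may have very little mass. We treat separately the
cases in which the two boundaries are nearly parallel and in which they cross. In both lemmas
below, $\ba,\bw$ are unit vectors, $\eps'\ge\eps$, and the classifier is accurate outside a band:
\begin{equation}\label{eq:fit}
\err\bigl(c_{\ba,b},\ h_s(\bw)\setminus B(\ba,b,\eta)\bigr)\le\eps' .
\end{equation}

\begin{lemma}[Parallel Boundaries]\label{lem:parallel}
Assume~\eqref{eq:fit} with $0<\eta\le1/2$ and $\min_\pm\nm{\ba\pm\bw}\le\eta$. Then either
$\err(c_{\ba,b'},h_s(\bw))\le5\Gamma\eps'$ for some $b'$, or $\omega\ba$ is heavy for some
$\omega\in[1500\Lambda/(R\eta),\ \eps^{-3}]$.
\end{lemma}

\begin{lemma}[Crossing Boundaries]\label{lem:cross}
Assume~\eqref{eq:fit} with $\eta>0$, and suppose that
$\zeta:=\sqrt{1-\ip{\ba}{\bw}^2}\ge\max(R^2\eta,\eps^{3/2})$. Then either
$\err(c_{\ba,b},h_s(\bw))\le9\Gamma^2\eps'$, or $\alpha\bw+\omega\ba$ is heavy for some
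$|\alpha|\le3R\Lambda/\zeta$ and $\omega\in[750\Lambda/(R\eta),\ \eps^{-3}]$.
\end{lemma}

These lemmas and Theorem~\ref{thm:list} are proved in Appendix~\ref{app:dense}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As noted in Section~\ref{sec:prelim}, the hypothesis of Theorem~\ref{thm:list} holds. Apply that
theorem with $\gamma/2$ and $\delta/2$. Then apply Theorem~\ref{thm:finite} to the list, with
$\gamma/2$, $\delta/2$ and error bound $(2/p)^{O(1)}\eps^{1-\gamma/2}$. The resulting joint error
is at most $(2/p)^{O(1)}\eps^{(1-\gamma/2)^2}\le(2/p)^{O(1)}\eps^{1-\gamma}$. Dividing by $p$
gives the conditional error.
\end{proof}

\section{Limitations And Future Work}\label{sec:limits}

Our result has three limitations. First, we do not obtain a constant factor in fully polynomial
time. For fixed $p$, our constant-factor algorithm runs in time $\mathrm{poly}(d)$ as long as
$\eps\ge d^{-O(1/\log\log d)}$, but in general its exponent grows like $\log\log(1/\eps)$. We do
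not know whether this growth is necessary. Second, the features must be Gaussian. Both Stein's
identity and the bound on the pool use this, and a polynomial-time algorithm for log-concave
features would need a substitute for them. Third, the constants in our exponents are far too
large for practice. It would be valuable to have a gradient method with comparable guarantees.

\begin{thebibliography}{99}\small
\bibitem{abl} P.~Awasthi, M.-F.~Balcan, and P.~M.~Long. The power of localization for
efficiently learning linear separators with noise. \emph{J.~ACM}, 63(6), 2017.
\bibitem{bbm} R.~Baptista, M.~Brennan, and Y.~Marzouk. Dimension reduction via score ratio
matching. arXiv:2410.19990, 2024.
\bibitem{ngca} G.~Blanchard, M.~Kawanabe, M.~Sugiyama, V.~Spokoiny, and K.-R.~M\"uller. In search
of non-Gaussian components of a high-dimensional distribution. \emph{JMLR}, 7, 2006.
\bibitem{csv} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data.
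\emph{STOC}, 2017.
\bibitem{chow} C.~K.~Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Trans.
Inf. Theory}, 16(1), 1970.
\bibitem{cdm} C.~Cortes, G.~DeSalvo, and M.~Mohri. Learning with rejection. \emph{ALT}, 2016.
\bibitem{dikm} I.~Diakonikolas, G.~Iakovidis, D.~M.~Kane, and M.~Ma. Gaussian partitioning for
reliable learning of multi-index models. arXiv:2611.05264, 2026.
\bibitem{massart} I.~Diakonikolas, D.~M.~Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Learning
general halfspaces with general Massart noise under the Gaussian distribution. \emph{STOC}, 2022.
\bibitem{dkm} I.~Diakonikolas, D.~M.~Kane, and M.~Ma. Robust learning of multi-index models under
logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\bibitem{drz} I.~Diakonikolas, L.~Ren, and N.~Zarifis. Reliable learning of halfspaces under
Gaussian marginals. arXiv:2411.11238, 2024.
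\bibitem{sngca} E.~Diederichs, A.~Juditsky, V.~Spokoiny, and C.~Sch\"utte. Sparse non-Gaussian
component analysis. arXiv:0904.0430, 2009.
\bibitem{ew} R.~El-Yaniv and Y.~Wiener. On the foundations of noise-free selective
classification. \emph{JMLR}, 11, 2010.
\bibitem{gl} O.~Goldreich and L.~A.~Levin. A hard-core predicate for all one-way functions.
\emph{STOC}, 1989.
\bibitem{gs} N.~Goyal and A.~Shetty. Non-Gaussian component analysis using entropy methods.
arXiv:1807.04936, 2018.
\bibitem{hj} J.~Huang and B.~Juba. Distribution-specific agnostic conditional classification with
halfspaces. arXiv:2502.00172, 2025.
\bibitem{hjpers} J.~Huang and B.~Juba. Personalized prediction by learning halfspace reference
classes under well-behaved distribution. arXiv:2509.15592, 2025.
\bibitem{hjhard} J.~Huang and B.~Juba. Near-optimal cryptographic hardness of learning with
homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446, 2026.
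\bibitem{juba} B.~Juba. Conditional sparse linear regression. \emph{ITCS}, 2017.
\bibitem{km} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum.
\emph{SIAM J. Comput.}, 22(6), 1993.
\bibitem{liu} A.~Liu. Provably extracting the features from a general superposition.
arXiv:2512.15987, 2025.
\bibitem{defer} H.~Mozannar, H.~Lang, D.~Wei, P.~Sattigeri, S.~Das, and D.~Sontag. Who should
predict? Exact algorithms for learning to defer to humans. arXiv:2301.06197, 2023.
\bibitem{tv} S.~Tikhonov and A.~Vasilyan. Proper agnostic learning of functions of halfspaces
under Gaussian marginals. arXiv:2605.27594, 2026.
\bibitem{zheng} Z.~Zheng. Proper agnostic learning of affine halfspaces under log-concave
marginals. arXiv:2611.04344, 2026.
\end{thebibliography}

\appendix

\section{Analysis Of Direction Guessing}\label{app:direction}

We begin with a statement in the plane. If $U$ satisfies the Gaussian Stein identity up to a
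small correction $V$, then $U$ cannot avoid a large disc at moderate distance from the origin.

\begin{lemma}\label{lem:stein}
Let $M\in\RR^{2\times2}$ be positive semidefinite with $\tr M\le2$, and let $\lambda\in\RR^2$
satisfy $\nm{\lambda}\le10\rho$. Put $m=k/4$ and define
\[
\ell(U)=1+\ip{\lambda}{U}/m,\qquad q_1(U)=(\nm{U}^2/k)^{k/2-1}\,U,\qquad
q_2(U)=\ell(U)^m\,(U-M\lambda).
\]
Let $U,V$ be finitely supported random vectors in $\RR^2$ with $\nm{V}_k\le\rho/8000$ and
\begin{equation}\label{eq:stein2}
\bigl|\E\bigl[\ip{U-V}{q(U)}-\tr(M\,Dq(U))\bigr]\bigr|\le2^{-k}
\qquad\text{for }q\in\{q_1,q_2\},
\end{equation}
where $Dq$ is the Jacobian. Then $\Pr\{\nm{U-M\lambda}\le\rho/2\}\ge2^{-k}$.
\end{lemma}

\begin{proof}
Recall that $m$ is even and that $\rho/\sqrt k$ is a sufficiently small constant. Let
$x=\nm{U}_k$. Applying~\eqref{eq:stein2} to $q_1$ and using H\"older's inequality gives
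\[
x^k\le\nm{V}_k\,x^{k-1}+2k\,x^{k-2}+k^{k/2-1}.
\]
If $x>3\sqrt k$, the right side is at most $(\frac13+\frac29+\frac19)x^k$. Hence $x\le3\sqrt k$.

Put $W=U-M\lambda$ and $\ell=\ell(U)$. For $q_2$, the expression inside~\eqref{eq:stein2} is
\[
\Psi=\ell^m\bigl(\ip{U-V}{W}-\tr M\bigr)-\ell^{m-1}\ip{M\lambda}{W}.
\]
Let $\mathcal A$ be the event that $\nm{U}\le1500\sqrt k$ and $\nm{V}\le\rho/16$. By Markov's
inequality, $\Pr\{\mathcal A^c\}\le2\cdot500^{-k}$.

\textbf{On $\mathcal A$}, we have $|\ell-1|\le60000\rho/\sqrt k\le1/400$. Thus
$\Psi=\ell^m(\ip{W+\Delta}{W}-\tr M)$, where $\Delta=(1-1/\ell)M\lambda-V$. Since
$\nm{M\lambda}\le20\rho$, we have $\nm{\Delta}\le\rho/8$. The factor multiplying $\ell^m$ is
therefore at least $\nm{W}^2-\rho\nm{W}/8-2$. As $\rho\ge6$, this is always at least
$-\rho^2/8$, and it is at least $\rho^2/8$ when $\nm{W}>\rho/2$. So, on $\mathcal A$,
\[
\Psi\ge\tfrac{\rho^2}{8}\bigl(\ell^m-2^{m+1}\one\{\nm{W}\le\rho/2\}\bigr).
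\]

\textbf{Off $\mathcal A$}, we use $H=1+(\nm{U}+\nm{V})/\sqrt k$, which satisfies $\nm{H}_k\le5$.
We have $|\ell|\le H$ and $\nm{M\lambda}\le\sqrt k$, and both $\nm{W}$ and $\nm{U-V}$ are at most
$\sqrt kH$. Hence $|\Psi|+\rho^2\ell^m/8\le4kH^{m+2}$. Since $2m+4\le k$, Cauchy--Schwarz gives
\[
\E\bigl[(|\Psi|+\rho^2\ell^m/8)\one_{\mathcal A^c}\bigr]
\le4k\cdot5^{k/2}\cdot\sqrt2\cdot500^{-k/2}\le2^{-k}.
\]

Finally, $x\le3\sqrt k$ implies $\E\ell\ge1/2$, so $\E\ell^m\ge2^{-m}$ by Jensen's inequality.
Altogether,
\[
2^{-k}\ge\E\Psi\ge\tfrac{\rho^2}{8}\bigl(2^{-m}-2^{m+1}\Pr\{\nm{W}\le\rho/2\}\bigr)-2^{-k}.
\]
Rearranging yields $\Pr\{\nm{W}\le\rho/2\}\ge2^{-2m-2}\ge2^{-k}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:direction}]
Since $k=O(\rho^2)$, there is an absolute constant $\beta\in(0,1/20]$ with
$e^{-\rho^2/(36\beta^2)}\le4^{-k}$. Put $\beta'=\sqrt{1-\beta^2}$. Let $X$ have the law of $\bx$
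given $E$, let $G$ be an independent standard normal vector, and put $Y=\beta'X+\beta G$.

\textbf{The procedure.} Draw $n=d^{O(k)}\eps^{-O(1)}$ copies $Y^{(i)}$ of $Y$ by rejection
sampling. Output $\mathbf 0$ if $100n/\eps$ examples do not suffice. Write $\hat\E$ for the
average over $i\in[n]$, and let $\pi$ range over the monomials of degree at most $k$ in the
coordinates of $Y/\sqrt k$. Look for vectors $S^{(1)},\dots,S^{(n)}\in\RR^d$ such that
\begin{equation}\label{eq:program}
\hat\E\nm{S}^{2k}\le(8L/\beta^2)^k,\qquad
\bigl|\hat\E[(Y_j-S_j)\pi(Y)-\partial_j\pi(Y)]\bigr|\le(4d)^{-k}\quad\text{for all }j,\pi .
\end{equation}
These constraints are convex. If they are feasible with half the tolerance $(4d)^{-k}$, the
ellipsoid method finds a solution in time $d^{O(k)}\eps^{-O(1)}$. Output $\bg=\pm\bar S^{(i)}$
with a uniform index and a uniform sign, or $\mathbf 0$ if no solution is found.

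\textbf{Feasibility.} Put $Z=\beta X-\beta'G$. The pair $(Y,Z)$ is an orthogonal image of
$(X,G)$, so its density relative to the standard Gaussian on $\RR^{2d}$ is at most
$1/\Pr\{E\}\le e^L$. Integration by parts gives $\E[G_j\pi(Y)]=\beta\,\E[\partial_j\pi(Y)]$.
Since $G=\beta Y-\beta'Z$, the field $S^*=(\beta'/\beta)\,\E[Z\mid Y]$ satisfies
\begin{equation}\label{eq:truestein}
\E[(Y_j-S^*_j)\pi(Y)-\partial_j\pi(Y)]=0 .
\end{equation}
If a distribution has relative density at most $e^a$, its mean $\mathbf m$ satisfies
$\nm{\mathbf m}^2\le2a$. Indeed, Jensen's inequality for $e^{\ip{\mathbf m}{\cdot}}$ gives
$e^{\nm{\mathbf m}^2}\le e^{a+\nm{\mathbf m}^2/2}$. Let $f$ be the relative density of $Y$. Given
$Y$, the relative density of $Z$ is at most $e^L/f(Y)$. Therefore
\[
\nm{S^*}^2\le(2/\beta^2)\bigl(L+\ln^+(1/f(Y))\bigr).
\]
Since $\Pr\{f(Y)\le e^{-a}\}\le e^{-a}$ and $k\le L$, we obtain
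$\E\nm{S^*}^{2k}\le(4L/\beta^2)^k$. By Markov's inequality, $S^*$ meets the first constraint
of~\eqref{eq:program} with probability at least $1-2^{-k}$.

The density bound also gives $\nm{Y_j}_{8L}=O(\sqrt L)$. By H\"older's inequality, the expression
inside~\eqref{eq:truestein} has second moment at most
$\mathrm{poly}(L)\cdot O(L/k)^k\le e^{O(L)}$. There are at most $d(d+1)^k$ pairs $(j,\pi)$. For
a suitable $n$, Chebyshev's inequality shows that $S^*$ meets all the other constraints, with
half the tolerance, with probability at least $0.99$. Rejection sampling also succeeds with
probability at least $0.99$.

\textbf{An almost empty disc.} Let $A$ be the matrix with rows $\bz_1,\bz_2$, and let
$M=AA^\top$. Take $\lambda=(7\rho,7\rho)$ if $Q=Q^+$, and $\lambda=(2\rho,0)$ if $Q=Q^-$. Since
$0\le\ip{\bz_1}{\bz_2}\le1$, the condition $\nm{A\bx-M\lambda}\le\rho$ implies $\bx\in Q$. Now
\[
\beta'(AX-M\lambda)=(AY-M\lambda)+(1-\beta')M\lambda-\beta AG .
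\]
So $\nm{AY-M\lambda}\le\rho/2$ and $\beta\nm{AG}\le\rho/3$ together imply $X\in Q$. Hence
\[
\Pr\{\nm{AY-M\lambda}\le\rho/2\}\le2/K+2e^{-\rho^2/(36\beta^2)}\le4\cdot4^{-k}.
\]
With probability at least $1-4\cdot2^{-k}$, the empirical frequency of this event is below
$2^{-k}$.

\textbf{Correlation.} With probability at least $1/2$, all the events above hold. For
$q\in\{q_1,q_2\}$, expand the field $A^\top q(AY)$ in the monomials $\pi$. Each row of $A$ has
$\ell_1$-norm at most $\sqrt d$. So the absolute values of the coefficients sum to at most
$\sqrt k\,(2d)^{k/2}$ for $q_1$, and to at most $4d\sqrt k\,(2\sqrt d)^{k/4}$ for $q_2$. Both
bounds are below $(2d)^k$. The divergence of this field is $\tr(M\,Dq(AY))$.
Thus~\eqref{eq:program} implies~\eqref{eq:stein2} for $U=AY$ and $V=AS$ under the empirical
distribution. By Lemma~\ref{lem:stein} and H\"older's inequality, the empirical norms satisfy
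\[
\rho/8000<\nm{AS}_k\le\nm{S}_{2k}\,\nm{A\bar S}_{2k}\le(\sqrt{8L}/\beta)\,\nm{A\bar S}_{2k}.
\]
Average over the sample and use $\rho^2=\Omega(k)$. We obtain
$\E\ip{\bg}{\bz_j}^{2k}\ge(c_0k/L)^k$ for some $j\in\{1,2\}$, where $c_0\in(0,1)$ is an absolute
constant.

Put $J=36L/c_0$ and $T=J\ip{\bg}{\bz_j}^2/9$, so that $\E T^k\ge(4k)^k$. Suppose that
$\Pr\{T\ge r\}<e^{-r}$ for all integers $r\ge1$. Then $\Pr\{T\ge x\}\le e^{1-x}$ for all $x\ge0$,
and $\E T^k\le e\,k!<(4k)^k$, a contradiction. So $\Pr\{T\ge r\}\ge e^{-r}$ for some integer
$r\ge1$, and $r\le J/9$ because $\nm{\bg}\le1$. The symmetry of $\bg$ completes the proof.
\end{proof}

\section{Convergence Analysis Of The Walk}\label{app:walk}

\begin{proof}[Proof of Proposition~\ref{prop:walk}]
We show by induction on $n$ that, from a valid state with $2J\Pi\le n$, a terminal state is
visited within $n$ steps with probability at least $e^{-14J\Pi}$. This is clear for a terminal
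state. Otherwise $\Pi>0$, and some radius exceeds its goal and is improvable, with parameter $r$.
An improvement leaves that radius above half its goal. So, with probability at least $e^{-7r}$,
the next state is valid and its potential $\Pi'$ satisfies $2J\Pi'\le2J\Pi-r$. The induction
hypothesis gives probability at least $e^{-7r}e^{-7(2J\Pi-r)}=e^{-14J\Pi}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stuck}]
\textbf{Moving the selector.} If $\nm{\bw-\bv}\le\theta/2$, the halving update shows that the
state is $\theta$-improvable, with $r=1$. Otherwise write
$\bv=\bw\cos\alpha+\bz_v\sin\alpha$, where $\bz_v\perp\bw$ is a unit vector and
$\alpha\in(0,\pi/2]$. By Fact~\ref{fact:basic}(d), $\sin\alpha\ge\theta/3$. Since
$\rho\ge\max(t,0)$, we have $t\cos\alpha+\rho\sin\alpha\ge t$, and so
\begin{equation}\label{eq:inside}
\bx\in h_t(\bw)\ \text{ and }\ \ip{\bz_v}{\bx}\ge\rho\quad\Longrightarrow\quad\bx\in h_t(\bv).
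\end{equation}
Suppose that the conclusion of Proposition~\ref{prop:direction} holds for some test event, with
$\bz_j=\bz_v$ and parameter $r$. Put $\kappa=\sqrt{r/J}$. The walk chooses this event, this $r$
and the update of $\bw$, and obtains $\ip{\bg}{\bz_v}\ge3\kappa$, with probability at least
$\frac1{20}\cdot2^{-r}\cdot\frac14\cdot\frac12e^{-r}\ge e^{-7r}$. In that case
\[
\nm{\bw+\kappa\theta\bg_{\bw^\perp}-\bv}^2
\le\theta^2-2\kappa\theta\sin\alpha\,\ip{\bg}{\bz_v}+\kappa^2\theta^2\le(1-\kappa^2)\theta^2 .
\]
The vector $\bw+\kappa\theta\bg_{\bw^\perp}$ has norm at least one. Normalizing it is a projection
onto the unit ball, which does not increase its distance to $\bv$. As
$\sqrt{1-\kappa^2}\in[1/2,e^{-r/(2J)}]$, the state is $\theta$-improvable.

\textbf{Moving the classifier.} If $\nm{\ba-\bu}\le\phi/2$, the state is $\phi$-improvable by
halving. Otherwise let $\bz_u=\overline{\bu-\ba}$. Then $\ip{\bg}{\bz_u}\ge3\kappa$ implies
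$\nm{\ba+\kappa\phi\bg-\bu}^2\le(1-\kappa^2)\phi^2$. Since $\bg$ is symmetric, the state is
$\phi$-improvable whenever the conclusion of Proposition~\ref{prop:direction} holds for a test
event with $\bz_j=\pm\bz_u$.

In each case below, $\bz_1$ and $\bz_2$ belong to radii that are not improvable. Hence
$\Pr\{E,\bx\in Q\}\le2\eps$ forces $\Pr\{E\}<K\eps$ for a test event $E$.

\textbf{Finite mode.} Take $\bz_1=\bz_2=\bz_v$ and $Q=Q^+$, and apply~\eqref{eq:inside}.

\textbf{Part (a).} Take $\bz_1=\bz_v$ and $\bz_2=\varsigma\bz_u$, with the sign $\varsigma$ chosen
so that $\ip{\bz_1}{\bz_2}\ge0$. For $b'=b-3\varsigma\rho\phi$,
\[
\bigl(\ip{\bu}{\bx}-b\bigr)-\bigl(\ip{\ba}{\bx}-b'\bigr)
=\varsigma\bigl(\nm{\bu-\ba}\ip{\bz_2}{\bx}-3\rho\phi\bigr).
\]
Because $\phi/2<\nm{\bu-\ba}\le\phi$, this difference is nonnegative on one of $Q^+,Q^-$ and
nonpositive on the other. By~\eqref{eq:inside}, every example of $E_0(t,b')$ in the first region
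is an error of the target pair. So is every example of $E_1(t,b')$ in the second region. Both
events therefore have probability below $K\eps$.

\textbf{Part (b).} Take $\bz_1=\bz_2=\bz_v$ and $Q=Q^+$. By~\eqref{eq:inside}, an example of
$E_0(t,b+\Lambda\phi)$ or $E_1(t,b-\Lambda\phi)$ in $Q$ is an error of the target pair, unless
$|\ip{\ba-\bu}{\bx}|>\Lambda\phi$. This exception has probability at most $\eps$.

\textbf{Part (c).} Take $Q=Q^+$, with $\bz_1=\bz_2=\bz_u$ for $E_0(t+\Lambda\theta,b)$ and
$\bz_1=\bz_2=-\bz_u$ for $E_1(t+\Lambda\theta,b)$. An example of the event in $Q$ is an error of
the target pair, unless $|\ip{\bw-\bv}{\bx}|>\Lambda\theta$. Again the exception has probability
at most $\eps$.
\end{proof}

\section{Analysis Of Heavy Frequencies}\label{app:fourier}

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
We use Chebyshev extrapolation. Put $\tau=\Lambda\eta$ and $n=\lceil2L\rceil\le3L$. Let
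$s_0,\dots,s_n$ be the extremal points of the Chebyshev polynomial $T_n$, rescaled to the interval
$[s+\tau,\ s+\tau+36\tau/\gamma^2]$. Let $c_0,\dots,c_n$ be the Lagrange weights for which
$\sum_jc_jq(s_j)=q(s)$ whenever $q$ is a polynomial of degree at most $n$. They sum to one and
alternate in sign, so
\[
\sum_j|c_j|=T_n(1+\gamma^2/18)\le T_n(\cosh(\gamma/3))\le e^{n\gamma/3}\le\Gamma .
\]
The function $f=\one_{[s,\infty)}-\sum_jc_j\one_{[s_j,\infty)}$ is supported in $[s,s+D]$, where
$D=37\tau/\gamma^2$. Suppose that $G(s)>2\Gamma\eps'$. Since $G(s_j)\le\eps'$ for every $j$,
Plancherel's theorem gives
\begin{equation}\label{eq:plancherel}
\Gamma\eps\le\int f\,d\mu\le\frac1{2\pi}\int|\hat f(\omega)|\,|\hat\mu(\omega)|\,d\omega .
\end{equation}
We have $|\hat f(\omega)|=\bigl|1-\sum_jc_je^{i\omega(s_j-s)}\bigr|/|\omega|$. The weights
reproduce the degree-$n$ Taylor polynomial of the exponential exactly. Therefore
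\[
|\hat f(\omega)|\le\Gamma\min\Bigl(\frac{2}{|\omega|},\ \frac{|\omega|^nD^{n+1}}{(n+1)!}\Bigr).
\]
Let $\omega_0=3000\Lambda/(R\eta)$. Then $\omega_0\ge\eps$ and $\omega_0D=0.222L\le n/e^2$. We
split the last integral in~\eqref{eq:plancherel} into three ranges.
\begin{itemize}
\item The range $|\omega|\le\omega_0$ contributes at most
$2\Gamma\bigl(e\omega_0D/(n+1)\bigr)^{n+1}\le2\Gamma\eps^2$.
\item Since $\mu\le\N(0,1)$, we have $\int|\hat\mu|^2\le\sqrt\pi\le2$. By Cauchy--Schwarz, the
range $|\omega|\ge\eps^{-3}$ contributes at most $4\Gamma\eps^{3/2}$.
\item If $|\hat\mu|<\eps^2$ on $[\omega_0,\eps^{-3}]$, then, as $|\hat\mu|$ is even, the remaining
range contributes at most $4\Gamma\eps^2\ln(\eps^{-4})=16L\Gamma\eps^2$.
\end{itemize}
These bounds sum to less than $\Gamma\eps$, contradicting~\eqref{eq:plancherel}. So
$|\hat\mu(\omega)|\ge\eps^2$ for some $\omega\in[\omega_0,\eps^{-3}]$.
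\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Every $\xi\in P$ has $F(\xi)\ge\eps^6$. Let $\xi_1,\dots,\xi_n$ be the members for which a fixed
label attains the maximum in $F$. For distinct members,
$\E e^{i\ip{\xi_j-\xi_l}{\bx}}=e^{-\nm{\xi_j-\xi_l}^2/2}\le\eps^{16}$. For suitable complex numbers
$\sigma_j$ of modulus one, Cauchy--Schwarz gives
\[
(n\eps^6)^2\le\E\Bigl|\sum_j\sigma_je^{i\ip{\xi_j}{\bx}}\Bigr|^2\le n+n^2\eps^{16}.
\]
Hence $n\le2\eps^{-12}$, and there are two labels.

A heavy $\alpha\bw+\omega\bar\ba$ in the stated range is within $2\eps^6$ of a scanned point $\xi$.
Since $F$ is $1$-Lipschitz, $F(\xi)\ge3\eps^6$. So $\xi$ is added to $P$ unless it is already
within $4\Lambda$ of a member.
\end{proof}

\section{Analysis Of The Search For Finite Classes}\label{app:finite}

The following lemma accounts for the rounds in both modes.

\begin{lemma}\label{lem:rounds}
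Let $\bz$ be a unit vector. Let $\mathcal G$ be a set of unit vectors that contains all those
within $\eps/\Lambda$ of $\bz$. Suppose that, whenever the nearest anchor to $\bz$ is at distance
$\phi_0>\eps/\Lambda$, there are goals and a valid start available to \textsc{Search} with
$\Pi\le10\ln R$, such that every terminal state has one of the following properties:
\begin{enumerate}
\item[(i)] one of $\pm\bw,\pm\bar\ba$ lies in $\mathcal G$;
\item[(ii)] scanning it with accurate estimates leaves an anchor within $\phi_0/2$ of $\bz$.
\end{enumerate}
Then \textsc{Search} outputs a member of $\mathcal G$ with probability at least $1-\delta$. It
outputs $(1/\eps)^{O(\log(1/\gamma))}\log(2/\delta)$ vectors, within the time bound of
Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
The size and time bounds follow from $R^{140J}=(1/\eps)^{O(\log(1/\gamma))}$ and
Proposition~\ref{prop:direction}. By Hoeffding's inequality, this time suffices to make all
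estimates of $F$ accurate with probability $1-\delta/2$. In that case the search never stops
early, by Lemma~\ref{lem:pool}.

Each round has at most $\eps^{-14}$ possible starts. Condition on the earlier rounds. By
Proposition~\ref{prop:walk}, each walk uses the required start and visits a terminal state with
probability at least $\eps^{14}R^{-140J}$. So all $N$ walks fail with probability at most
$\delta/(6L)$. By a union bound, with probability at least $1-\delta$, every round that begins with
$\phi_0>\eps/\Lambda$ either records a member of $\mathcal G$ or halves $\phi_0$. Initially
$\phi_0\le\sqrt2$, and anchors are never removed. Since $\sqrt2\cdot2^{-2L}\le\eps/\Lambda$, the
output contains a member of $\mathcal G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Consider the run for the classifier $c$ in the hypothesis, with relabelled examples. We apply
Lemma~\ref{lem:rounds} with $\bz=\bv$ and
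\[
\mathcal G=\bigl\{\bw:\Pr\{\bx\in h_t(\bw),\,y=1\}\le(K+4\Gamma)\eps\bigr\}.
\]
If $\nm{\bw-\bv}\le\eps/\Lambda$, then $h_t(\bw)$ and $h_t(\bv)$ differ with probability at most
$2\eps$, by Fact~\ref{fact:basic}(a) and the bound on the normal density. So $\bw\in\mathcal G$.

Start with $\bw$ the nearest anchor to $\bv$, and $\theta\in\mathcal R\cap[\phi_0,2\phi_0]$. Use the
goals $\theta_1=\phi_0/R$ and $\phi_1=\infty$, so that $\Pi\le\ln(4R)$. A terminal state with
$\theta>\theta_1$ has $\bw\in\mathcal G$, by Lemma~\ref{lem:stuck}.

Suppose instead that $\theta\le\theta_1$. Then $G(s)=\Pr\{\bx\in h_s(\bw),y=1\}$ satisfies
$G(t+\Lambda\theta_1)\le2\eps$. By Proposition~\ref{prop:edge}, either $G(t)\le4\Gamma\eps$, or
$\omega\bw$ is heavy for some $\omega\in[3000\Lambda/\phi_0,\eps^{-3}]$. In the first case
$\bw\in\mathcal G$. In the second, Lemma~\ref{lem:pool} and Fact~\ref{fact:basic}(c) give an anchor
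within $10\Lambda/\omega\le\phi_0/300$ of $\bw$, and hence within $\phi_0/2$ of $\bv$.

Finally, estimate the joint error of every candidate pair to within $\eps$. The best estimate
belongs to a pair with joint error at most $(K+4\Gamma+2)\eps$. We give the search and this
selection failure probability $\delta/2$ each.
\end{proof}

\section{Analysis Of The Search For Dense Classifiers}\label{app:dense}

\begin{proof}[Proof of Lemma~\ref{lem:parallel}]
Flipping the labels and negating $(\ba,b)$ preserves the statement, so we may assume
$\nm{\ba-\bw}\le\eta$. Put $b^*=\max(b,s)$ and $G(r)=\Pr\{y=0,\ip{\ba}{\bx}\ge r\}$. Except with
probability $\eps$, a point with $\ip{\ba}{\bx}>b^*+\Lambda\eta$ lies in
$h_s(\bw)\setminus B(\ba,b,\eta)$. Hence $G(b^*+\Lambda\eta)\le2\eps'$.

Apply Proposition~\ref{prop:edge} with width $2\eta$. Either the claimed frequency exists, or
$G(b')\le4\Gamma\eps'$ for $b'=b^*-\Lambda\eta$. The latter bounds the errors of $c_{\ba,b'}$ with
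label $0$. Its errors with label $1$ on $h_s(\bw)$ have $\ip{\ba}{\bx}<b^*-\Lambda\eta$. If $b^*=b$,
their probability is at most $\eps'$ by~\eqref{eq:fit}. If $b^*=s$, it is at most $\eps$ by
Fact~\ref{fact:basic}(a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
We first replace the selector by a smooth cutoff. Put $\sigma=\zeta/R$ and
$I=[s+\Lambda\sigma,\infty)\cap[-2\Lambda,2\Lambda]$, and let
$\chi(r)=\Pr_{g\sim\N(0,1)}\{r+\sigma g\in I\}$. Then $\chi(r)\le\eps$ if $r<s$, while
$\chi(r)\ge1-\eps$ if $r\ge s+2\Lambda\sigma$ and $|r|\le\Lambda$. Let $\mu$ be the measure with tail
\[
G(r)=\E\bigl[\chi(\ip{\bw}{\bx})\,\one\{y=0,\ \ip{\ba}{\bx}\ge r\}\bigr].
\]
By~\eqref{eq:fit}, $G(b+\Lambda\eta)\le2\eps'$. Proposition~\ref{prop:edge} with width $4\eta$ leaves
two cases.

\textbf{Case I}, $G(b-3\Lambda\eta)\le4\Gamma\eps'$. Consider the region
\[
S=\{\bx:\ip{\bw}{\bx}\ge s+2\Lambda\sigma,\ \ b-3\Lambda\eta\le\ip{\ba}{\bx}<b-\Lambda\eta\}.
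\]
The examples in $S$ with label $0$ have probability at most $G(b-3\Lambda\eta)+2\eps$. Those with
label $1$ have probability at most $\eps'$, by~\eqref{eq:fit}. Thus
$\Pr\{\bx\in S\}\le7\Gamma\eps'$. Choose $\be\in\mathrm{span}(\ba,\bw)$ with
$\ip{\be}{\ba}=2\Lambda\eta$ and $\ip{\be}{\bw}=-2\Lambda\sigma$. The basis dual to $(\ba,\bw)$
consists of vectors of length $1/\zeta$, so $\nm{\be}\le2\Lambda(\eta+\sigma)/\zeta\le4\Lambda/R$. Up
to a null set, $S+\be=h_s(\bw)\cap B(\ba,b,\eta)$. By Fact~\ref{fact:basic}(b), this set has
probability at most $8\Gamma^2\eps'$. Adding~\eqref{eq:fit} gives the first alternative.

\textbf{Case II}, $|\hat\mu(\omega)|\ge\eps^2$ for some $\omega\in[750\Lambda/(R\eta),\eps^{-3}]$. We
have $|\hat\chi(\alpha)|\le4\Lambda e^{-\sigma^2\alpha^2/2}$. Fourier inversion for $\chi$ gives
\[
\eps^2\le\frac1{2\pi}\int|\hat\chi(\alpha)|\,F(\alpha\bw+\omega\ba)\,d\alpha
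\le\frac{2\Lambda}{\sigma}\,\E_{\alpha\sim\N(0,\sigma^{-2})}F(\alpha\bw+\omega\ba).
\]
Since $2\Lambda/\sigma\le2\Lambda R\eps^{-3/2}\le\eps^{-2}$, the expectation is at least $\eps^4$. The
range $|\alpha|>3\Lambda/\sigma$ contributes at most $\eps^9$ to it. So $\alpha\bw+\omega\ba$ is heavy
for some $|\alpha|\le3\Lambda/\sigma=3R\Lambda/\zeta$.
\end{proof}

The walk may certify a classifier only on a slightly shrunken selector. A change of the classifier's
threshold restores full coverage.

\begin{lemma}\label{lem:transfer}
Let $\bu,\bv,\bw$ be unit vectors with $\err(c_{\bu,b},h_t(\bv))\le\eps$. Put
$\psi=\min_\pm\nm{\bu\pm\bv}$, and suppose that $\psi>0$ and $\nm{\bw-\bv}\le\theta\le\psi/R$. If
$\err(c_{\ba,b'},h_{t+\Lambda\theta}(\bw))\le\eps'$, then
$\err(c_{\ba,b''},h_t(\bv))\le\Gamma(\eps'+4\eps)$ for some $b''$.
\end{lemma}

\begin{proof}
Let $S$ be the part of $h_{t+2\Lambda\theta}(\bv)$ on which $c_{\bu,b}$ and $c_{\ba,b'}$ disagree.
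Except with probability $\eps$, a point of $S$ lies in both $h_t(\bv)$ and
$h_{t+\Lambda\theta}(\bw)$. One of the two classifiers errs on it, so
$\Pr\{\bx\in S\}\le\eps'+2\eps$.

Let $\be$ be the multiple of $\bv_{\bu^\perp}$ with $\ip{\be}{\bv}=-2\Lambda\theta$. By
Fact~\ref{fact:basic}(d), $\nm{\be}\le2\sqrt2\Lambda\theta/\psi\le4\Lambda/R$. Translation by $\be$
does not change $c_{\bu,b}$. So $S+\be$ is exactly the part of $h_t(\bv)$ on which $c_{\bu,b}$ and
$c_{\ba,b''}$ disagree, where $b''=b'+\ip{\ba}{\be}$. By Fact~\ref{fact:basic}(b), its probability is
at most $\Gamma(\eps'+2\eps)+\eps$. Adding the error of $c_{\bu,b}$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
For a classifier with a unit normal, rounding the threshold to $\mathcal T$ changes its value with
probability at most $\eps/2$. We run the search with $\eps$ doubled. We may therefore assume that
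$\err(c_{\bu,b},h_t(\bv))\le\eps$ with $\bu$ a unit vector and $b\in\mathcal T$. Define
\[
\mathcal G=\bigl\{\ba:\nm{\ba}=1,\ \ \err(c_{\ba,b'},h_t(\bw'))\le22K\Gamma^3\eps
\text{ for some }b'\text{ and some unit }\bw'\bigr\}.
\]
It suffices to verify Lemma~\ref{lem:rounds} with $\bz=\bu$. The theorem then follows by rounding
$b'$ to $\mathcal T$ and replacing $\gamma$ by $\max(\gamma/3,1/L)$. As in the finite case,
$\mathcal G$ contains every unit vector within $\eps/\Lambda$ of $\bu$.

Let $\psi=\min_\pm\nm{\bu\pm\bv}$. Start with the threshold $b$, with $\ba$ the nearest anchor to
$\bu$, and with $\bw$ the member of $\{\pm\ba\}$ nearer to $\bv$. Then
$\nm{\bw-\bv}\le\min(\sqrt2,\phi_0+\psi)$. So $\mathcal R$ contains valid radii $\phi\le2\phi_0$ and
$\theta\le2(\phi_0+\psi)$. Whatever the goals are, a terminal state with $\theta>\theta_1$ and
$\phi>\phi_1$ has $\bar\ba\in\mathcal G$, by Lemma~\ref{lem:stuck}(a). It remains to choose the goals
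and to treat terminal states that meet at least one of them.

\textbf{Case I}, $\psi\le\phi_0/R$. Take $\theta_1=\phi_1=\phi_0/R$, so that $\Pi\le\ln(32R^2)$. If
either goal is met, then some $\ba'\in\{\bar\ba,\pm\bw\}$ is within $2\phi_0/R$ of $\bu$. It is then
within $\eta:=3\phi_0/R$ of $\bv$ or $-\bv$. By Fact~\ref{fact:basic}(a),
\[
\err\bigl(c_{\ba',b},\ h_t(\bv)\setminus B(\ba',b,\eta)\bigr)\le2\eps .
\]
Apply Lemma~\ref{lem:parallel} to $\ba'$ and the selector $h_t(\bv)$. Either $\ba'\in\mathcal G$, or
$\omega\ba'$ is heavy for some $\omega\in[500\Lambda/\phi_0,\eps^{-3}]$. In the latter case the scan
leaves an anchor within $10\Lambda/\omega\le\phi_0/50$ of $\ba'$, and hence within $\phi_0/2$ of $\bu$.

\textbf{Case II}, $\psi>\phi_0/R$. Take $\theta_1=\psi/R$ and $\phi_1=\phi_0/R^4$. The start has
$\theta\le4R\psi$, so $\Pi\le\ln(32R^6)\le10\ln R$. At the terminal state, put $s=t$ if
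$\theta>\theta_1$, and $s=t+\Lambda\theta$ otherwise. We claim that either the scan leaves an anchor
within $\phi_0/2$ of $\bu$, or
\begin{equation}\label{eq:claim}
\err(c_{\bar\ba,b'},h_s(\bw))\le18K\Gamma^2\eps\quad\text{for some }b' .
\end{equation}
This suffices, because~\eqref{eq:claim} implies $\bar\ba\in\mathcal G$. The implication is immediate
if $s=t$, and it follows from Lemma~\ref{lem:transfer} otherwise.

If $\phi>\phi_1$, then $\theta\le\theta_1$ and the state is not $\phi$-improvable. In that case
Lemma~\ref{lem:stuck}(c) gives~\eqref{eq:claim}.

Now let $\phi\le\phi_1$. We have
$\err(c_{\ba,b},h_s(\bw)\setminus B(\ba,b,\phi))\le2K\eps$. For $\theta>\theta_1$ this is
Lemma~\ref{lem:stuck}(b). For $\theta\le\theta_1$, two uses of Fact~\ref{fact:basic}(a) bound the left
side by $3\eps$. Since $\nm{\ba}\ge1/2$, condition~\eqref{eq:fit} holds for the classifier
$(\bar\ba,b/\nm{\ba})$, with $\eps'=2K\eps$ and any $\eta\ge2\phi_1$. Also
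$\nm{\bar\ba-\bu}\le2\phi_1$. So it is enough to obtain~\eqref{eq:claim} or an anchor within
$\phi_0/4$ of $\bar\ba$.
\begin{itemize}
\item Suppose that $\min_\pm\nm{\bar\ba\pm\bw}\le\phi_0/R$. Lemma~\ref{lem:parallel} with
$\eta=\phi_0/R$ gives either~\eqref{eq:claim} or a heavy $\omega\bar\ba$ with
$\omega\in[1500\Lambda/\phi_0,\eps^{-3}]$. In the latter case the scan leaves an anchor within
$\phi_0/150$ of $\bar\ba$.
\item Otherwise take $\eta=2\phi_1$. By Fact~\ref{fact:basic}(d),
$\zeta\ge\phi_0/(\sqrt2R)\ge\max(R^2\eta,\eps^{3/2})$. Lemma~\ref{lem:cross} gives
either~\eqref{eq:claim} or a heavy $\alpha\bw+\omega\bar\ba$ with
$\omega\in[750\Lambda/(R\eta),\eps^{-3}]$ and $|\alpha|\le3R\Lambda/\zeta\le\omega/2$. Its component
along $\bar\ba$ is at least $\omega/2$, and its orthogonal component has length
$|\alpha|\zeta\le3R\Lambda$. By Lemma~\ref{lem:pool} and Fact~\ref{fact:basic}(c), the scan leaves an
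anchor whose distance from $\bar\ba$ is at most
\[
\frac{4(3R+5)\Lambda}{\omega}\le R^2\eta=\frac{2\phi_0}{R^2}\le\frac{\phi_0}{4}.
\]
\end{itemize}
This proves the claim, and with it the theorem.
\end{proof}

\end{document}
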